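# Minimizing the number of objectives of a linear program is undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how many objectives are needed to state a multi-objective linear program when auxiliary variables are allowed, but efficient solutions and their objective vectors must correspond one-to-one. We prove that this number depends only on the piecewise linear type of the Pareto front, and that it can be neither computed nor approximated. No algorithm distinguishes programs for which seven objectives suffice from programs in which not a single objective can be saved. If efficient solutions may be repeated, then two objectives always suffice, and a formulation with linearly many constraints can be found in polynomial time.

**Keywords:** objective reduction; multi-objective linear programming; Pareto front; undecidability
**MSC Subject Classification:** 90C29, 03D35, 57Q05

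## 1 Introduction

A multi-objective linear program maximizes several linear functions over a polytope. A solution is efficient if no objective can be improved without worsening another, and the objective vectors of the efficient solutions form the front. A reformulation is a second such program, possibly with auxiliary variables, such that dropping these variables matches the efficient solutions and the fronts one-to-one. Section 2 makes these notions precise.

Reducing the number of objectives goes back to Gal and Leberling [1], who showed that a nonnegative combination of other objectives may be deleted. Mayer and von der Warth [2] compute a smallest generator of the cone of objectives in polynomial time, and prove that repeated deletion comes within a factor of two of it. Löhne and Zillmann [3] get down to the rank of the objective matrix by changing the ordering cone. Closest to our question, Karzand [4] characterizes the least number of linear objectives that give the same efficient set on a polyhedron, which can be smaller than the bound of [2]. None of these methods adds variables, and without new variables the minimum is computable. To our knowledge, the minimum over all reformulations has not been studied.

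We show that this minimum is a topological quantity: a reformulation with $k$ objectives exists if and only if the front is piecewise linearly homeomorphic to the front of some linear program with $k$ objectives (Theorem 8). Our main result is that this condition is undecidable for every fixed $k\ge 7$, and that no algorithm even separates the case where seven objectives suffice from the case where all are needed (Theorem 18). The minimum remains uncomputable if we accept every convex program with a homeomorphic efficient set as a reformulation.

The undecidability comes from Novikov's theorem on sphere recognition, and our use of it is modeled on [5]. The link to optimization is the local topology of fronts. Fronts of convex programs are contractible [6], and they are simplices under strong convexity and a rank condition [7]. We determine exactly which homotopy types arise when one point is removed from a front with $k$ objectives.

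For objective reduction this means that the guarantee of [2] has no analogue for reformulations. Every algorithm that outputs reformulations saves nothing on some inputs with arbitrarily many objectives, although seven would do. The one-to-one requirement is essential: without it, Algorithm 21 reduces every program to two objectives in polynomial time.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, $\mathbf 1$ for the all-ones vector and $\mathbf 1_J$ for the indicator vector of $J$. Both $\le$ and $<$ are applied to vectors in every coordinate.

**Definition 1** (Problem, Efficient set, Front): A convex problem with $k\geq 1$ objectives is a pair $(X,f)$, where $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and $f:X\to\mathbb R^k$ is continuous with concave components. A point $x\in X$ is efficient if $f(x')\ge f(x)$ implies $f(x')=f(x)$ for all $x'\in X$. The efficient set is denoted by $E(X,f)$, and the front is $N(X,f):=f(E(X,f))$.

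A linear problem is a convex problem $L=(P,C)$, where $P$ is a polytope given by rational inequalities and $C$ is a rational matrix.

**Remark 2**:
1) For every $x\in X$ there is an efficient $x'$ with $f(x')\ge f(x)$: maximize $\mathbf 1^\top f$ subject to $f\ge f(x)$.
2) In a linear problem, $x$ is efficient if and only if it maximizes $\lambda^\top Cx$ over $P$ for some $\lambda>0$ [8]. In particular, $E(L)$ is a union of faces of $P$.
3) Projection along $\mathbf 1$ is injective on a front. Hence the front of a linear problem with $k$ objectives embeds linearly in $\mathbb R^{k-1}$.

**Definition 3** (Reformulation, Minimum reformulation): Let $L=(P,C)$ and $L'=(Q,D)$ be linear problems with $P\subseteq\mathbb R^n$ and $Q\subseteq\mathbb R^n\times\mathbb R^{n'}$, where $n'\ge0$. Let $\operatorname{pr}$ be the projection to $\mathbb R^n$. We call $L'$ a reformulation of $L$ if
1) $\operatorname{pr}(Q)=P$,
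2) $\operatorname{pr}$ maps $E(L')$ bijectively onto $E(L)$,
3) for $z,z'\in E(L')$ we have $Dz=Dz'$ if and only if $C\operatorname{pr}(z)=C\operatorname{pr}(z')$.

The least number of objectives in a reformulation of $L$ is denoted by $\mu(L)$. A reformulation that attains it is called minimum.

**Remark 4**: Replacing the rows of $C$ by another generator of their cone, as in [2], preserves the relation $Cx\le Cx'$ and so gives a reformulation. Deleting an objective without changing the efficient set, as in [1], also gives one, because two efficient points cannot differ in exactly one objective.

**Definition 5** (Polytopal set, PL map, Pyramid): A (rational) polytopal set is a finite union of (rational) polytopes. A map between polytopal sets is piecewise linear (PL) if it is affine on each simplex of some triangulation, or equivalently if its graph is polytopal. Simplicial complexes are finite and are identified with their geometric realizations. A PL ball is a set PL homeomorphic to a simplex, and a PL sphere is a set PL homeomorphic to the boundary of a simplex. The pyramid $\operatorname{pyr}(K)$ is the join of a complex $K$ with a new vertex, its apex.

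Besides textbook topology [9, 10], we need the following known results.

**Theorem 6**:
1) (Beynon) Every triangulation of a rational polytopal set is isomorphic to a triangulation of the same set with rational vertices.
2) (Nerve theorem) If a metric space is covered by $k$ open sets all of whose nonempty intersections are contractible, then it is homotopy equivalent to a simplicial complex with at most $k$ vertices.
3) (Smale) Let $f:U\to W$ be a proper continuous surjection between path-connected, locally compact, separable metric spaces. If $U$ is locally contractible and all fibers are contractible and locally contractible, then $f$ induces an isomorphism of fundamental groups.
4) (Novikov) There is a computable sequence of simplicial complexes $\Sigma_1,\Sigma_2,\dots$, each a 5-manifold with the integral homology of the 5-sphere, such that each $\Sigma_i$ is either a PL sphere or has nontrivial fundamental group, and no algorithm decides from $i$ which case holds.

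*Proof*: See [11] for 1), [10, Corollary 4G.3] for 2) and [12] for 3). Statement 4) is quoted from [5, Theorem 3.1] and proved in the appendix of [13]. □

## 3 Fronts and minimum reformulations

We first show that a problem can borrow the objectives of any other problem whose front has the same shape. The idea is to bend the other front slightly, until each of its faces lies in a piece on which the homeomorphism is affine.

**Lemma 7**: Let $Y\subseteq\mathbb R^k$ be a rational polytope and $T$ a rational triangulation of $N:=N(Y,\mathrm{id})$. There is a rational PL map $\varphi:Y\to\mathbb R^k$ with concave components such that:
1) If $y\le y'$ and $y\ne y'$, then $\varphi(y)\le\varphi(y')$ and $\varphi(y)\ne\varphi(y')$.
2) If $y\in N$, $y'\in Y$ and $\varphi(y')\ge\varphi(y)$, then $y'=y$.
3) Let $\bar y=\sum_i\alpha_iy^{(i)}\in N$ be a convex combination of points of $Y$ with all $\alpha_i>0$. If $\varphi(\bar y)=\sum_i\alpha_i\varphi(y^{(i)})$, then all $y^{(i)}$ lie in one simplex of $T$.

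*Proof*: Choose rational affine functions $a_1,\dots,a_s$ such that every simplex of $T$ is defined by some of the inequalities $a_l\ge0$. Let $\Lambda$ be a positive integer that is a Lipschitz constant of $\sum_l|a_l|$ for the 1-norm. By Remark 2.2), using one weight vector per efficient face, there is an integer $B$ such that each point of $N$ maximizes $\lambda^\top y$ over $Y$ for some $\lambda\in[1,B]^k$. Fix a rational $\delta>0$ with $2\delta(B+1)k<1$ and set
$$g(y):=\delta\Big(\mathbf 1^\top y-\frac1\Lambda\sum_l|a_l(y)|\Big),\qquad \varphi(y):=y+g(y)\mathbf 1 .$$
The function $g$ is concave, nondecreasing in every coordinate and $2\delta$-Lipschitz.

1) This holds because $g$ is nondecreasing.
2) Write $d:=y'-y=d^+-d^-$ with positive and negative parts, and let $\theta:=|g(y')-g(y)|$. The assumption gives $d\ge-\theta\mathbf 1$, so $\|d^-\|_1\le k\theta$. The weight vector $\lambda$ of $y$ satisfies $\lambda^\top d\le0$, so $\|d^+\|_1\le\lambda^\top d^+\le\lambda^\top d^-\le Bk\theta$. Therefore $\|d\|_1\le(B+1)k\theta\le2\delta(B+1)k\|d\|_1$, which forces $d=0$.
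3) Each $|a_l|$ is convex, so the assumed equality gives $|a_l(\bar y)|=\sum_i\alpha_i|a_l(y^{(i)})|$ for every $l$. Thus $a_l(\bar y)\ge0$ implies $a_l(y^{(i)})\ge0$ for all $i$. A simplex of $T$ that contains $\bar y$ therefore contains all $y^{(i)}$. □

**Theorem 8**: A linear problem $L=(P,C)$ has a reformulation with $k$ objectives if and only if $N(L)$ is PL homeomorphic to the front of a linear problem with $k$ objectives.

*Proof*: "$\Longrightarrow$": For a reformulation $L'=(Q,D)$, the set $\{(C\operatorname{pr}(z),Dz)\mid z\in E(L')\}$ is polytopal. By Definition 3 it is the graph of a bijection $N(L)\to N(L')$, which is thus a PL homeomorphism.

"$\Longleftarrow$": Let $(P',C')$ be the problem with $k$ objectives, $Y:=C'P'$ and $N:=N(Y,\mathrm{id})=N(P',C')$. The sets $N$ and $N(L)$ have isomorphic triangulations, which we may take to be rational by Theorem 6.1). This gives a rational homeomorphism $h:N\to N(L)$ that is affine on each simplex of a rational triangulation $T$. Take $\varphi$ from Lemma 7 and a rational vector $u^0$ with $u^0<\varphi(y)$ for all $y\in Y$. Define
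$$G:=\{(x,\varphi(y))\mid x\in P,\ y\in N,\ Cx=h(y)\},$$
$$Q:=\operatorname{conv}\big(G\cup(P\times\{u^0\})\big),\qquad D(x,u):=u.$$
The set $G$ is rational polytopal, so $Q$ is a rational polytope. We have $\operatorname{pr}(Q)=P$ and $DG=\varphi(N)$. We claim that $E(Q,D)=G$.

Let $(x,\varphi(y))\in G$ with $y\in N$, and let $(x',u')\in Q$ satisfy $u'\ge\varphi(y)$. By concavity, $u'\le\varphi(y')$ for some $y'\in Y$. Lemma 7.2) gives $y'=y$ and hence $u'=\varphi(y)$. So all points of $G$ are efficient.

Conversely, let $(x,u)$ be efficient. As a convex combination it puts no weight on $P\times\{u^0\}$, since moving that weight to $G$ would increase $u$. So $(x,u)=\sum_i\alpha_i(x^{(i)},\varphi(y^{(i)}))$ with points of $G$ and $\alpha_i>0$. Let $\bar y:=\sum_i\alpha_iy^{(i)}$ and choose $y^*\in N$ with $y^*\ge\bar y$. Then
$$u\le\varphi(\bar y)\le\varphi(y^*)\in DQ,$$
and efficiency forces equality throughout. Lemma 7.1) gives $\bar y=y^*\in N$, and by Lemma 7.3) the $y^{(i)}$ lie in one simplex of $T$. Hence $Cx=\sum_i\alpha_ih(y^{(i)})=h(\bar y)$, so $(x,u)\in G$.

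Thus $E(Q,D)$ is the graph of $x\mapsto\varphi(h^{-1}(Cx))$ over $E(L)$. By Lemma 7.2), $\varphi\circ h^{-1}$ is injective. This proves conditions 2) and 3) of Definition 3. □

**Corollary 9**: Every reformulation $L'$ of $L$ satisfies $\mu(L')=\mu(L)$. If $N(L)$ is a PL ball of dimension $d$, then $\mu(L)=d+1$.

*Proof*: By Theorem 8, $\mu$ depends only on the PL type of the front, which reformulations preserve. The simplex $\{y\in\mathbb R^{d+1}_{\ge0}\mid\mathbf 1^\top y=1\}$ is its own front, so $d+1$ objectives suffice for a ball. They are necessary by Remark 2.3). □

For lower bounds we pass to arbitrary convex problems. The case $J=\emptyset$ of the next lemma is the theorem of Peleg [6], and the retraction in its proof is the bargaining solution of Nash [14].

**Lemma 10**: Let $N$ be the front of a convex problem $(X,f)$ with $k$ objectives, let $y^*\in\mathbb R^k$ and $J\subseteq[k]$. Then $N_J:=\{y\in N\mid y_j>y_j^*\text{ for all }j\in J\}$ is empty or contractible.

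*Proof*: The set $Y:=f(X)-\mathbb R^k_{\ge0}$ is closed, convex and bounded above, and $N$ is its set of maximal points. For $y\in\operatorname{int}Y$ let $\nu(y)$ maximize $\prod_j(z_j-y_j)$ over $\{z\in Y\mid z\ge y\}$. The maximum is positive. The maximizer is therefore unique, by strict concavity of the logarithm, and lies in $N$. For $y\in N$ set $\nu(y):=y$.

We check that $\nu$ is continuous on $N\cup\operatorname{int}Y$. Let $y^{(i)}\to y$ in this set, and let $z$ be an accumulation point of the bounded sequence $\nu(y^{(i)})$. Then $z\in Y$ and $z\ge y$. If $y\in N$, this gives $z=y$. If $y\in\operatorname{int}Y$, then $\nu(y)>y^{(i)}$ for large $i$, so
$$\prod_j\big(\nu(y^{(i)})_j-y_j^{(i)}\big)\ge\prod_j\big(\nu(y)_j-y_j^{(i)}\big).$$
Passing to the limit and using uniqueness gives $z=\nu(y)$.

Suppose $N_J\neq\emptyset$. Subtracting a small multiple of $\mathbf 1$ from one of its points gives $y^0\in\operatorname{int}Y$ with $y^0_j>y_j^*$ for all $j\in J$. For $y\in N_J$ and $0<t\le1$, the point $(1-t)y+ty^0$ lies in $\operatorname{int}Y$. As $\nu$ decreases no coordinate, $(y,t)\mapsto\nu((1-t)y+ty^0)$ contracts $N_J$ within itself. □

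**Theorem 11**: Let $N$ be the front of a convex problem with $k$ objectives and $y^*\in N$. Then $N\setminus\{y^*\}$ is homotopy equivalent to a simplicial complex with at most $k$ vertices.

*Proof*: Every other point of $N$ exceeds $y^*$ in some coordinate. So the relatively open sets $N_{\{1\}},\dots,N_{\{k\}}$ have union $N\setminus\{y^*\}$, and their intersections are the sets $N_J$. Apply Lemma 10 and Theorem 6.2). □

This bounds fundamental groups. We prove the bound for efficient sets as well as fronts, so that it will not depend on condition 3) of Definition 3.

**Lemma 12**: Let $K$ be a connected complex with $H_1(K;\mathbb Z)=0$. Suppose that the front $N$ or the efficient set $E$ of a convex problem $(X,f)$ with $k$ objectives is homeomorphic to $\operatorname{pyr}(K)$. Then $\pi_1(K)$ is generated by at most $k^2+1$ elements.

*Proof*: Front: The pyramid without its apex is homotopy equivalent to $K$. By Theorem 11, $K$ is homotopy equivalent to a complex with at most $\binom k2$ edges, so $\binom k2$ generators suffice.

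Efficient set: Let $x^*\in E$ correspond to the apex, and set $Z:=E\setminus\{x^*\}$, so that $Z$ is homotopy equivalent to $K$. For $y\in N$, the fiber $f^{-1}(y)=\{x\in X\mid f(x)\ge y\}$ is a compact convex subset of $E$. Let $F$ be the fiber of $y^*:=f(x^*)$. We cover $Z$ by two open sets.

The first is $U:=E\setminus F$. Since $E$ is compact, $f:U\to N\setminus\{y^*\}$ is a proper closed surjection with convex fibers. The components of $N\setminus\{y^*\}$ are unions of sets $N_{\{j\}}$, so they are open and path-connected. Their preimages are the components of $U$, and Theorem 6.3) applies to each of them. By Theorem 11, the fundamental groups of the components of $U$ have at most $\binom k2$ generators in total.

The second is a neighborhood of $A:=F\setminus\{x^*\}$. As $F$ is convex, $A$ is empty, contractible or homotopy equivalent to a sphere. So $A$ has at most two components, each with cyclic fundamental group. Since $E$ is compact and locally contractible, there is a retraction $p$ onto $E$ from an open subset of $\mathbb R^n$ [10, Theorem A.7]. Let $r$ be the nearest point projection onto $F$. The set of all $x\in Z$ with $[x,r(x)]\subseteq p^{-1}(Z)$ is open in $Z$ and contains $A$. Let $V$ be the union of its components that meet $A$. The homotopy $p((1-t)x+tr(x))$ moves $V$ into $A$ within $Z$. Hence $V$ has at most two components, and their fundamental groups have cyclic images in $\pi_1(Z)$.

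Now $Z=U\cup V$. Form the bipartite multigraph whose vertices are the components of $U$ and of $V$, and whose edges are the components of $U\cap V$. It is connected. Since $H_1(Z)=0$, the Mayer–Vietoris sequence shows that $H_0(U\cap V)\to H_0(U)\oplus H_0(V)$ is injective, so this graph is a tree. We can therefore assemble $Z$ from the components of $U$ and $V$ one at a time, each meeting the union of the earlier ones in a path-connected set. By van Kampen's theorem, $\pi_1(Z)$ is generated by one conjugate of the image of each of their fundamental groups. This takes at most $\binom k2+2\le k^2+1$ generators. □

Next we construct problems whose fronts are pyramids. The construction is dual to the classical way of obtaining a permutohedron by truncating the faces of a simplex, except that only the faces in $K$ are truncated.

**Definition 13** (Problem of a complex): Let $K$ be a nonempty simplicial complex with vertices in $[q]$ and $[q]\notin K$. Put $\varepsilon_s:=(3q)^{-s}$ and
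$$c_\sigma:=\varepsilon_{|\sigma|}\mathbf 1-\mathbf 1_{[q]\setminus\sigma}\in\mathbb R^q\qquad(\sigma\subsetneq[q]).$$
The problem $L(K)=(P,C)$ has one variable $x_\sigma$ for each nonempty $\sigma\in K$. Its $q$ objectives are given by $Cx:=\sum_\sigma x_\sigma c_\sigma$, and $P:=\{x\ge0\mid\mathbf 1^\top Cx\ge-1\}$.

For nonempty $\sigma\in K$ we have $\mathbf 1^\top c_\sigma\le\frac13-1<0$. So $P$ is a simplex, with one vertex at the origin and one on each coordinate axis.

**Lemma 14**: The efficient set and the front of $L(K)$ are PL homeomorphic to $\operatorname{pyr}(K)$.

*Proof*: We show that $x\in P$ is efficient if and only if its support is a chain under inclusion, and that $C$ is injective on these points. The efficient set is then the pyramid over the barycentric subdivision of $K$, with apex $0$, and the lemma follows.

Suppose $x_\sigma,x_\tau>0$ for incomparable $\sigma,\tau$. Both sets are larger than $\sigma\cap\tau$, so $\varepsilon_{|\sigma|}+\varepsilon_{|\tau|}<\varepsilon_{|\sigma\cap\tau|}$. It follows that $c_\sigma+c_\tau<c_{\sigma\cap\tau}$, where $c_\emptyset=0$. Decrease $x_\sigma$ and $x_\tau$ by a small amount, and increase $x_{\sigma\cap\tau}$ by that amount if $\sigma\cap\tau\ne\emptyset$. All objectives increase and the point stays in $P$. So $x$ is not efficient.

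Suppose the support of $x$ is a chain. After relabeling, it consists of sets of the form $[s]$. Let $\lambda_j:=\varepsilon_{j-1}-\varepsilon_j$ for $j<q$ and $\lambda_q:=\varepsilon_{q-1}$. Then $\lambda_1>\dots>\lambda_q>0$ and $\sum_{j>s}\lambda_j=\varepsilon_s$ for $0\le s<q$. Hence
$$\lambda^\top c_\sigma=\sum_{j>|\sigma|}\lambda_j-\sum_{j\notin\sigma}\lambda_j\le0,$$
with equality exactly for the sets $\sigma=[s]$. So $x$ maximizes $\lambda^\top C$ and is efficient.

Any $x'\in P$ with $Cx'=Cx$ also maximizes $\lambda^\top C$, so it is supported on the sets $[s]$ too. For such points $x'_{[s]}=(Cx')_s-(Cx')_{s+1}$, which gives $x'=x$. □

**Remark 15**: Theorem 11 is therefore sharp: for $k\ge2$, the homotopy type of every complex with at most $k$ vertices occurs (the full simplex can be replaced by a point). For example, if $K$ consists of $q\geq 2$ isolated vertices, then the front of $L(K)$ is one-dimensional, yet $\mu(L(K))=q$.

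We now apply the upper and the lower bound to the complexes $\Sigma_i$ of Theorem 6.4).

**Theorem 16**: Given $i,k\geq 1$, one can compute a linear problem $L_{i,k}$ over a simplex with the following properties.
1) If $\Sigma_i$ is a PL sphere, then $\mu(L_{i,k})=7$.
2) Otherwise, every convex problem whose front is homeomorphic to $N(L_{i,k})$, or whose efficient set is homeomorphic to $E(L_{i,k})$, has more than $k$ objectives. In particular, $\mu(L_{i,k})>k$.

*Proof*: Let $K$ be a connected sum of $k^2+2$ copies of $\Sigma_i$. That is, we attach the copies one by one, each time deleting the interior of a 5-simplex on both sides and identifying the two boundaries. Set $L_{i,k}:=L(K)$. By Lemma 14, its efficient set and its front are PL homeomorphic to $\operatorname{pyr}(K)$.

1) Deleting an open 5-simplex from a PL 5-sphere leaves a PL ball [9, Corollary 3.13], and two PL balls glued along their boundaries form a PL sphere. So $K$ is a PL 5-sphere and $\operatorname{pyr}(K)$ is a PL 6-ball. Apply Corollary 9.
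2) Deleting an open 5-simplex does not change the fundamental group, and its boundary is simply connected. By van Kampen's theorem, $\pi_1(K)$ is the free product of $k^2+2$ copies of the nontrivial group $\pi_1(\Sigma_i)$. Its abelianization is trivial, so $H_1(K;\mathbb Z)=0$. By Grushko's theorem, the least number of generators is additive under free products of finitely generated groups. Hence $\pi_1(K)$ needs at least $k^2+2$ generators. Apply Lemma 12. □

## 4 Algorithms

**Lemma 17**: The reformulations of a given linear problem can be enumerated by an algorithm.

*Proof*: For given rational data $(Q,D)$, the statement that $Q$ is a nonempty polytope and Definition 3 holds is a first-order sentence over the reals. Such sentences are decidable by Tarski's theorem [15]. Test all rational data in turn. □

So a reformulation with $k$ objectives will eventually be found if there is one. Our main theorem says that one cannot know when to stop looking.

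**Theorem 18**: Let $k\ge7$ be fixed.
1) No algorithm decides whether a given linear problem $L$ satisfies $\mu(L)\le k$.
2) For no function $F:\mathbb N\to\mathbb N$ is there an algorithm that computes from $L$ an integer between $\mu(L)$ and $F(\mu(L))$.
3) No algorithm, given $L$ with $q>k$ objectives and the promise that $\mu(L)=7$ or $\mu(L)=q$, decides which case holds. Consequently, every algorithm that always returns a reformulation fails to save any objective on some $L$ with more than $k$ objectives and $\mu(L)=7$.
4) For problems with $\mu(L)=7$, the number of inequalities needed by a minimum reformulation is not bounded by any computable function of the encoding length of $L$.

*Proof*: In each case we would otherwise decide whether $\Sigma_i$ is a PL sphere, contradicting Theorem 6.4).

1) Run the algorithm on $L_{i,k}$ and use Theorem 16.
2) Run the algorithm on $L_{i,F(7)}$. By Theorem 16, its output is at most $F(7)$ exactly if $\Sigma_i$ is a PL sphere.
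3) Suppose $\mathcal A$ is such an algorithm. Enumerate the reformulations of $L_{i,k}$. In parallel, run $\mathcal A$ on each one that has more than $k$ objectives, interleaving all computations. Answer "sphere" if a reformulation with seven objectives appears. Answer "no sphere" if some run of $\mathcal A$ reports that all objectives are needed.

   If $\Sigma_i$ is a PL sphere, then every reformulation $L'$ has $\mu(L')=7$ by Corollary 9. So the promise holds in every run, no run reports that all objectives are needed, and we eventually answer "sphere".

   Otherwise no reformulation has seven objectives. A minimum reformulation $L'$ has $q>k$ objectives, and $\mu(L')=q$ by Corollary 9. It is eventually enumerated, and the run of $\mathcal A$ on it reports that all objectives are needed. So we answer "no sphere".

   An algorithm violating the last assertion of 3) would solve the promise problem: check whether its output has fewer than $q$ objectives.
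4) We argue as in [5, Corollary 1.2]. Let $B$ be the value of the bound for $L_{i,7}$. A nonempty polytope given by at most $B$ inequalities has fewer than $B$ variables. So it is a first-order sentence that some polytope $Q$ with at most $B$ real inequalities and some real matrix $D$ with seven rows satisfy the conditions of Definition 3 for $L_{i,7}$. If $\Sigma_i$ is a PL sphere, this sentence is true. Otherwise it is false by Theorem 16.2), since $\operatorname{pr}$ would map the compact set $E(Q,D)$ homeomorphically onto $E(L_{i,7})$. Decide it by Tarski's theorem. □

**Remark 19**: Parts 1) and 2) do not depend on the details of Definition 3. By Theorem 16 they hold for every notion of equivalence that accepts all reformulations and accepts only convex problems with a homeomorphic efficient set or front. Auxiliary variables are needed, since for $n'=0$ Tarski's theorem computes the least number of real linear objectives. We leave open whether $\mu(L)\le k$ is decidable for $3\le k\le6$.

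It remains to show that two objectives suffice if $\operatorname{pr}$ need only map the new efficient set onto the old one. We first note that two objectives can express any lexicographic linear program with one parameter.

**Lemma 20**: Let $Q$ be a nonempty polytope given by integral inequalities, and let $t,\ell_1,\dots,\ell_s$ be integral linear functions. In polynomial time one can compute a matrix $D$ with two rows such that $z\in E(Q,D)$ if and only if $z$ lexicographically maximizes $(\ell_1,\dots,\ell_s)$ on its slice $\{z'\in Q\mid t(z')=t(z)\}$.

*Proof*: By Cramer's rule we can compute in polynomial time an integer $R\geq 2$ such that every edge of $Q$, and every edge of a slice, has an integral direction $d$ with $|\ell_j(d)|<R$ for all $j$. Let $g:=\sum_jR^{s-j}\ell_j$ and $W:=R^s$. For these directions $|g(d)|<W$, and $g(d)$ has the sign of the first nonzero $\ell_j(d)$, or vanishes if there is none. On each slice, $g$ and the lexicographic order thus have the same optimal vertices, and hence the same optimal face.

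Let $v(\tau)$ be the maximum of $g$ on the slice $t=\tau$. The graph of $v$ is the upper boundary of the polygon $(t,g)(Q)$. Its slopes are quotients $g(d)/t(d)$ for edge directions $d$ of $Q$, so they are less than $W$ in absolute value.

Let $D$ have the rows $g+Wt$ and $g-Wt$. A point that is not optimal on its slice is not efficient. If $z$ is optimal on its slice and $Dz'\ge Dz$, then
$$W|t(z')-t(z)|\le g(z')-g(z)\le v(t(z'))-v(t(z)).$$
The bound on the slopes forces $t(z')=t(z)$, and then $Dz'=Dz$. □

Let $L=(P,C)$ have $q$ objectives and integral data, with $P=\{x\in\mathbb R^n\mid Ax\le b\}$ given by $m$ inequalities. Write $s(x):=b-Ax$. Call $I\subseteq[m]$ good if the face $F_I:=\{x\in P\mid s_i(x)=0\text{ for }i\in I\}$ is nonempty and the system
$$A^\top u=C^\top\lambda,\qquad\lambda\ge\mathbf 1,\qquad u\ge0,\qquad u_i=0\ \ (i\notin I)\tag{1}$$
is solvable. By Remark 2.2) and complementary slackness, $E(L)$ is the union of the faces $F_I$ with $I$ good. For an integer $M$ put
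$$S:=\{(p,u,\lambda,\alpha)\in P\times[0,M]^m\times[1,M]^q\times[0,M]\mid A^\top u=C^\top\lambda\}.$$
Let $\alpha(I)$ be the minimum of $\alpha$ over $S$ subject to $s_i(p)\le\alpha$ for $i\in I$ and $u_i\le\alpha$ for $i\notin I$. We choose $M\ge2^m$ so large that

- $s_i(x)\le M$ and $\|x-x'\|_\infty\le M$ for all $x,x'\in P$ and $i\in[m]$,
- $\alpha(I)=0$ if $I$ is good, and $\alpha(I)\ge1/M$ otherwise.

Cramer's rule yields such an $M$ in polynomial time. It bounds the vertices of $P$ and the basic solutions of (1). It also bounds the denominator of $\alpha(I)$ independently of $M$, because $M$ occurs only in the integral right-hand side of that program.

With the abbreviations $\beta_i:=2t_{i-1}-t_i$ and $\gamma_i:=2-2t_{i-1}-t_i$, let $Q$ be the polytope in the variables $(x,t_0,\dots,t_{m+1},p,u,\lambda,\alpha,r,\rho)$ defined by
$$\begin{aligned}
&\text{(a)}&&0\le t_0\le1,\qquad t_i,\beta_i,\gamma_i\ge0\quad(i\in[m+1]),\\
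&\text{(b)}&&(p,u,\lambda,\alpha)\in S,\qquad s_i(p)\le\alpha+M^2\gamma_i,\qquad u_i\le\alpha+M^2\beta_i\quad(i\in[m]),\\
&\text{(c)}&&r\in P,\qquad Cr\ge Cp,\\
&\text{(d)}&&0\le\rho\le1,\qquad\rho\ge2t_{m+1}-1-M\alpha,\\
&\text{(e)}&&x\in P,\qquad\|x-r\|_\infty\le M\rho,\qquad s_i(x)\le s_i(r)+M^2\gamma_i\quad(i\in[m]).
\end{aligned}$$
Line (a) lets the single parameter $t_0$ run through all subsets of $[m]$. Devices of this kind are known from lower bounds for parametric and bilevel linear programming [16, 17]. The other lines keep $x$ efficient along the way and let it range over $F_I$ whenever a good set $I$ is visited.

**Algorithm 21**: The following procedure runs in polynomial time. It returns a linear problem $(Q,D)$ with two objectives and $O(m+q)$ variables and inequalities, such that $\operatorname{pr}(Q)=P$ and $\operatorname{pr}(E(Q,D))=E(L)$.

1: **function** REDUCE-TO-TWO-OBJECTIVES($A,b,C$)
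2: &emsp; compute $M$ as above
3: &emsp; $Q\leftarrow$ the system (a)–(e)
4: &emsp; $D\leftarrow$ the matrix of Lemma 20 for the parameter $t_0$ and the order $(t_1,\dots,t_{m+1},-\alpha,\mathbf 1^\top Cr,-\rho)$
5: &emsp; **return** $(Q,D)$

*Proof*: Correctness: Every solution of the first few lines of (a)–(e) extends to a point of $Q$. For the missing variables we may take any point of $S$ with $\alpha=M$, then $r=p$, $\rho=1$ and $x=r$. As $p\in P$ is arbitrary here, $\operatorname{pr}(Q)=P$. By Lemma 20, it also follows that every point of $E(Q,D)$ has these properties:

- $\min(\beta_i,\gamma_i)=0$ for all $i$,
- $\alpha$ is minimal subject to (b),
- $r\in E(L)$,
- $\rho=\max(0,\,2t_{m+1}-1-M\alpha)$.

Consider such a point with $t_{m+1}\ge\frac12$, and let $I:=\{i\in[m]\mid\gamma_i=0\}$. For $i\in[m]$, line (a) gives
$$\beta_i+\gamma_i=2-2t_i\ge t_{i+1}\ge2^{i-m}t_{m+1}\ge1/M.$$
So one of $\beta_i,\gamma_i$ is zero, and the constraints in (b) and (e) that involve the other are vacuous. In particular $\alpha=\alpha(I)$.

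"$\subseteq$": Take a point of $E(Q,D)$. If $\rho=0$, then $x=r\in E(L)$. If $\rho>0$, then $t_{m+1}>\frac12$ and $\alpha(I)=\alpha<1/M$, so $\alpha=0$. Hence $u$ is supported on $I$ and $u^\top s(p)=0$. By (e) and (c),
$$u^\top s(x)\le u^\top s(r)=u^\top b-\lambda^\top Cr\le u^\top b-\lambda^\top Cp=u^\top s(p)=0 .$$
Thus $x$ maximizes $\lambda^\top C$ over $P$ and is efficient.

"$\supseteq$": Let $I$ be good. Start from $t_{m+1}=1$ and $t_m=\frac12$. For $i=m,\dots,1$ set $t_{i-1}:=1-t_i/2$ if $i\in I$, and $t_{i-1}:=t_i/2$ otherwise. A lexicographic maximum on the slice of this $t_0$ has exactly these values $t_i$ and this set $I$. So it has $\alpha=0$ and $\rho=1$. Then every $x\in F_I$ satisfies (e). Since $x$ occurs neither in the other constraints nor in the objectives, $F_I\subseteq\operatorname{pr}(E(Q,D))$.

Runtime: As $P$ is bounded, we have $n<m$. So the system (a)–(e) has $O(m+q)$ variables and inequalities. Its coefficients have polynomial encoding length, and Line 4 takes polynomial time by Lemma 20. □
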